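\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}
\title{A Sharp Excitation Threshold for Exact Finite Time Estimation of Time-Varying Parameters in a Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One interval of excitation suffices to estimate a constant parameter exactly in finite time. We ask how much excitation is needed when the $n$ parameters of a linear regression vary in the span of known analytic basis functions. To a time window on which the Gramian of the regressor lies between $aI$ and $bI$, we assign the angle $2\arctan\sqrt{a/b}$. A hybrid estimator is shown to be exact, in the absence of noise, once the angles add up to $\pi d$, where $d$ is the largest number of sign changes of a function in the span. For $n\ge2$, and for Chebyshev bases or spans closed under differentiation, no smaller total suffices for all regressors and window positions, whatever the estimator. For polynomials of degree $d$, $n\geq2$, and $k$ equal consecutive windows with common bounds and total angle $\pi N\ge\pi(d+1)$, we also find the minimax noise gain. For fixed window length and bounds, its logarithm is $N\int_0^{d/N}\operatorname{artanh}(s)\,ds+O(\log^3k)$, uniformly in $n$. The hybrid estimator attains this value.
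\end{abstract}

\section{INTRODUCTION}

Many plants have parameters that drift with wear, load or temperature. When the parameters are constant, they can be recovered exactly in finite time from one interval of excitation, by dynamic regressor extension and mixing~\cite{ortega} or by hybrid resets~\cite{saoud,johnson}. Saoud, Johnson and Sanfelice~\cite{saoud} apply their hybrid estimator to time-varying parameters by expanding them in a basis, and they name polynomials, Gaussians and sigmoids as candidates. The coefficients then obey a regression with an augmented regressor, whose excitation is checked in~\cite{saoud} on an example.

This last step is the obstacle to a general theory, because excitation does not pass to the augmented regressor. The signal $\phi(t)=(1,t)$ is exciting on every interval, yet the affine parameter $\theta^*(t)=(t,-1)$ produces no output. What amount of excitation of the \emph{original} regressor guarantees exact estimation, and how sensitive to noise must the estimate be?

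We answer with one quantity, the excitation angle $\Lambda$. It is the sum of $2\arctan\sqrt{a_j/b_j}$ over windows whose Gramians lie between $a_jI$ and $b_jI$. For every analytic basis whose combinations change sign at most $d$ times, $\Lambda\ge\pi d$ makes the hybrid estimator exact (Theorem~\ref{thm:suff}). For $n\ge2$, and for Chebyshev bases or spans closed under differentiation, every list of bounds with $\Lambda<\pi d$ is met, on suitable windows, by a regressor for which all estimators fail (Theorem~\ref{thm:nec}). This covers polynomials, Gaussians of common width, logistic sigmoids of common slope, and outputs of linear time-invariant exosystems. Each sign change thus costs exactly $\pi$, however many parameters there are. For polynomials on equal consecutive windows, we determine the optimal noise gain up to a polylogarithmic term in the exponent (Theorem~\ref{thm:gain}).

Basis expansions are a classical tool for time-varying parameters; see~\cite{niedz} for the stochastic theory and~\cite{zhu} for local polynomial models with resets. Other designs give convergence to a residual set~\cite{gaudio}, or estimate the rate of the parameter together with its value~\cite{yuan}. We know of no earlier sharp condition for the excitation of the augmented regressor. The result closest in form is due to Chitour, Mason and Prandi~\cite{chitour}. Under the same window bounds, they show that $\sum_j a_j/(1+b_j^2)=\infty$ is necessary and sufficient for all gradient flows in the class to converge. That result concerns constant parameters, asymptotic convergence and one algorithm.

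The estimator used here is that of~\cite{saoud,johnson}. The angle $2\arctan\sqrt{a/b}$ also appears in Wielandt's inequality~\cite{horn}. Our main new tool is that a unit vector which stays orthogonal to the regressor must turn through at least this angle. We combine it with Crofton's formula, as used for random polynomials in~\cite{edelman}. The noise analysis builds on the theory of scalar polynomials bounded at equispaced points~\cite{coppersmith,rakh96,rakh07,platte}, from which we take Rakhmanov's constrained equilibrium measure. The new step is to bring that theory to bear on a vector observed through one arbitrary moving direction.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:exact} establishes the threshold, Section~\ref{sec:noise} treats noise, and Section~\ref{sec:ex} gives examples. Three auxiliary lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}
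\textbf{Notations:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_W$ for the $L^2$ norm on an interval $W$, and $\|\cdot\|$ and $|\cdot|_\infty$ for the $L^2$ and $L^\infty$ norms on $[0,T]$. The vectors $e_i$ form the standard basis. The length of a curve $u$ over $W$ is $\ell(u,W)=\int_W|u'|$.

\subsection{Linear Regression}
Consider
\begin{equation}\label{eq:model}
y(t)=\phi(t)^\top\theta^*(t)+w(t),\qquad t\ge0,
\end{equation}
where $\phi(t)\in\R^n$ and $y(t)\in\R$ are measured. The regressor $\phi$ and the noise $w$ are measurable and locally bounded. Each component of $\theta^*$ lies in the span $\V$ of $M$ known, linearly independent, real analytic functions $\beta=(\beta_1,\dots,\beta_M)^\top$ on $[0,\infty)$. With $B=I_n\otimes\beta$, this reads
\[
\theta^*=B^\top\Gamma^*,\qquad y=\bar\phi^\top\Gamma^*+w,\qquad \bar\phi:=B\phi,
\]
where $\Gamma^*\in\R^{nM}$ is constant. A horizon $T>0$ is fixed throughout.

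\begin{definition}
The oscillation number $d$ of $\V$ is the largest integer for which some $f\in\V$ takes nonzero values of alternating signs at $d+1$ successive points of $(0,T)$.
\end{definition}

It is finite, by Hurwitz's theorem and the compactness of the unit sphere of $\V$. The converse theorem requires one of the following properties.
\begin{itemize}
\item[(B1)] $\V$ is a Chebyshev space: each nonzero $f\in\V$ has at most $M-1$ zeros in $(0,T)$.
\item[(B2)] $\V$ is closed under differentiation, that is, $\dot\beta=A\beta$ for a constant matrix $A$.
\end{itemize}
Under (B1), arbitrary values can be interpolated at any $M$ points of $(0,T)$, so $d=M-1$. Polynomials of degree less than $M$ satisfy (B1). So does the span of $K(\cdot,c_1),\dots,K(\cdot,c_M)$ for distinct real $c_i$, where $K(t,c)$ is one of
\begin{equation}\label{eq:kernels}
e^{ct},\qquad e^{-\sigma(t-c)^2},\qquad \frac1{1+e^{-\sigma(t-c)}},
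\end{equation}
and $\sigma>0$ is fixed~\cite{karlin}.

\subsection{Excitation Conditions}
A signal is \emph{exciting} on an interval if its Gramian there is positive definite. Thus $\bar\phi$ is exciting on $[0,T]$ if and only if $\theta=0$ is the only $\theta\in\V^n$ with $\phi^\top\theta=0$ almost everywhere on $[0,T]$. Our hypothesis concerns $\phi$ alone.

\begin{definition}\label{def:exc}
Let $k\ge1$ and $0<a_j\le b_j$ for $j=1,\dots,k$. The regressor has the excitation profile $(a_j,b_j)_{j=1}^k$ if there are successive compact intervals $W_1,\dots,W_k\subset[0,T]$ with disjoint interiors, called windows, such that
\begin{equation}\label{eq:exc}
a_jI\le\int_{W_j}\phi(t)\phi(t)^\top dt\le b_jI,\qquad j=1,\dots,k.
\end{equation}
The excitation angle of the profile is
\[
\Lambda:=\sum_{j=1}^k\alpha_j,\qquad \alpha_j:=2\arctan\sqrt{a_j/b_j}\in(0,\pi/2].
\]
\end{definition}
This is a finite version of the generalized persistent excitation condition studied in~\cite{chitour}. Nothing is required outside the windows.

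\subsection{Problem Formulation}
An \emph{estimator} is any map from the restriction of $(\phi,y)$ to $[0,T]$ to an estimate $\hat\theta$ of the function $\theta^*$. Neither its memory nor its regularity is restricted.

\begin{problem}
Determine the profiles for which some estimator returns $\hat\theta=\theta^*$ for every $\theta^*\in\V^n$ and every regressor with that profile, when $w=0$. Determine also the smallest worst-case error under bounded noise.
\end{problem}

\subsection{Preliminaries on Hybrid Systems}
We use the framework of~\cite{goebel}. The state obeys a differential equation in a flow set and is reset in a jump set. Solutions are indexed by the time $t$ and the number of jumps. The system below jumps once, and its flows are understood in the sense of Carath\'eodory.

\section{Hybrid finite time estimation of time-varying parameters}\label{sec:exact}

\subsection{The Estimator}
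We apply the estimator of~\cite{saoud} to $\bar\phi$, with its second gain set to zero. As in~\cite{johnson}, the transition matrix is part of the state $z=(\Gamma_1,\Gamma_2,\Phi,\tau,q)$. For a gain $\gamma>0$, the system $\mathcal H$ flows according to
\[
\dot\Gamma_1=-\gamma\bar\phi(\tau)\big(\bar\phi(\tau)^\top\Gamma_1-y(\tau)\big),\quad
\dot\Phi=-\gamma\bar\phi(\tau)\bar\phi(\tau)^\top\Phi,\quad \dot\tau=1,\quad\dot\Gamma_2=0,\quad\dot q=0
\]
on the set $\{q=0,\ \tau\le T\}\cup\{q=1\}$. On the set $\{q=0,\ \tau=T\}$ it jumps according to
\begin{equation}\label{eq:reset}
\Gamma_1^+=\Gamma_2^+=(I-\Phi)^{-1}(\Gamma_1-\Phi\Gamma_2),\qquad q^+=1,
\end{equation}
with $\Phi$ and $\tau$ unchanged. Initially $\Gamma_1=\Gamma_2$, $\Phi=I$ and $\tau=q=0$. The estimate produced by the jump and its error are
\[
\hat\theta(t):=B(t)^\top\Gamma_2(T,1),\qquad \tilde\theta:=\hat\theta-\theta^*\in\V^n.
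\]
The estimator does not need to know the windows.

\begin{proposition}\label{prop:reset}
If $\bar\phi$ is exciting on $[0,T]$, then the jump \eqref{eq:reset} is well defined and
\begin{equation}\label{eq:residual}
\|\phi^\top\tilde\theta\|\le\sqrt{1+\gamma^2\|\bar\phi\|^4}\;\|w\|.
\end{equation}
\end{proposition}
\begin{proof}
Let $x$ solve $\dot x=-\gamma\bar\phi(\bar\phi^\top x-w)$ with $x(T)=x(0)$, and put $e=\bar\phi^\top x$. Integrating $\frac{d}{dt}|x|^2$ gives $\int_0^Te(e-w)=0$, so $\|e\|^2+\|e-w\|^2=\|w\|^2$. Also $|x(t)-x(0)|\le\gamma\|\bar\phi\|\,\|e-w\|$. Hence
\begin{equation}\label{eq:periodic}
\|\bar\phi^\top x(0)\|\le\|e\|+\gamma\|\bar\phi\|^2\|e-w\|\le\sqrt{1+\gamma^2\|\bar\phi\|^4}\;\|w\|.
\end{equation}
Write $\Phi$ for the value of this state at time $T$. With $w=0$, \eqref{eq:periodic} shows that $\Phi$ has no nonzero fixed vector, so $I-\Phi$ is invertible.

For general $w$, every solution satisfies $x(T)=\Phi x(0)+r$ with the same vector $r$. Since $\Gamma_1-\Gamma^*$ is a solution, \eqref{eq:reset} gives $\Gamma_2(T,1)-\Gamma^*=(I-\Phi)^{-1}r$. The solution that starts at this vector returns to it at time $T$, and \eqref{eq:periodic} becomes \eqref{eq:residual}.
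\end{proof}

\subsection{Sufficient Excitation}
The next lemma shows that a direction can avoid an exciting regressor only by turning. We state it for a general measure, because Section~\ref{sec:noise} adds a point mass.

\begin{lemma}\label{lem:turn}
Let $\mu$ be a finite measure on $W=[t_0,t_1]$, and let $aI\le\int_W\phi\phi^\top d\mu\le bI$ with $0<a\le b$. Put $\alpha=2\arctan\sqrt{a/b}$. Every $C^1$ curve $u$ of unit vectors satisfies
\begin{equation}\label{eq:turn}
\ell(u,W)\ge\alpha\left(1-\frac{\|\phi^\top u\|_{L^2(\mu)}}{\sqrt a}\right).
\end{equation}
If $\mu$ is Lebesgue measure, $u$ is analytic and $\phi^\top u=0$ almost everywhere, then $\ell(u,W)>\alpha$.
\end{lemma}
\begin{proof}
Write $\ell=\ell(u,W)$. We may assume $\ell\le\alpha$. Define
\[
\varsigma(t)=\ell(u,[t_0,t])-\frac\ell2,\qquad p(t)=\frac{u(t)}{\cos\varsigma(t)},\qquad v=\frac{p(t_0)+p(t_1)}2.
\]
Since $u^\top u'=0$, we have $|p'|=\varsigma'/\cos^2\varsigma$, and therefore $\int_W|p'|=2\tan(\ell/2)$. The angle between $u(t_0)$ and $u(t_1)$ is at most $\ell$, so $|v|\ge1$. For $s\in W$,
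\[
\phi(s)^\top(p(s)-v)=\frac12\int_WF_r(s)\,dr,\qquad F_r(s):=\sgn(s-r)\,\phi(s)^\top p'(r).
\]
For each $r$, $\|F_r\|_{L^2(\mu)}\le\sqrt b\,|p'(r)|$. Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\sqrt a\le\|\phi^\top v\|_{L^2(\mu)}\le\|\phi^\top p\|_{L^2(\mu)}+\frac12\int_W\|F_r\|_{L^2(\mu)}dr
\le\frac{\|\phi^\top u\|_{L^2(\mu)}}{\cos(\ell/2)}+\sqrt b\tan\frac\ell2.
\end{equation}
Using $\sin(\alpha/2)=\sqrt{a/(a+b)}$ and the concavity of the sine, we obtain
\[
\|\phi^\top u\|_{L^2(\mu)}\ge\sqrt{a+b}\,\sin\frac{\alpha-\ell}2\ge\sqrt a\Big(1-\frac\ell\alpha\Big),
\]
which is \eqref{eq:turn}.

For the last claim, suppose $\ell=\alpha$. Then $u$ is not constant, so $p'(r)\ne0$ and $F_r\ne0$ for all but finitely many $r$. Equality holds throughout \eqref{eq:mink}. Hence almost every $F_r$ is a positive multiple of the nonzero function $h=-\phi^\top v$. Thus $\sgn(\cdot-r)h$ lies in the span of the components of $\phi$ for almost every $r$. Taking differences, this span contains $h\mathbf 1_{[r,r']}$ for all $r<r'$ in a set of full measure. It therefore contains arbitrarily many nonzero functions with disjoint supports, which is impossible in finite dimension.
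\end{proof}

\begin{theorem}\label{thm:suff}
Let $\V$ have oscillation number $d$, and let $\phi$ have a profile with
\begin{equation}\label{eq:threshold}
\Lambda\ge\pi d.
\end{equation}
Then $\bar\phi$ is exciting on $[0,T]$. If $w=0$, then for every $\gamma>0$ and every $\theta^*\in\V^n$ the system $\mathcal H$ returns $\hat\theta=\theta^*$ at time $T$.
\end{theorem}
\begin{proof}
Suppose that $0\ne\theta\in\V^n$ and $\phi^\top\theta=0$ almost everywhere on $[0,T]$. Let $u$ be the analytic direction of $\theta$ given by Lemma~\ref{lem:crofton} in the Appendix. Since $\theta$ has finitely many zeros, $\phi^\top u=0$ almost everywhere. Lemmas~\ref{lem:turn} and~\ref{lem:crofton} give
\[
\Lambda<\sum_{j=1}^k\ell(u,W_j)\le\ell(u,[0,T])\le\pi d,
\]
a contradiction. So $\bar\phi$ is exciting. When $w=0$, Proposition~\ref{prop:reset} gives $\phi^\top\tilde\theta=0$ almost everywhere, and hence $\tilde\theta=0$.
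\end{proof}

For constant parameters $d=0$, and one window suffices, as in~\cite{saoud}.

\subsection{Necessary Excitation}
\begin{theorem}\label{thm:nec}
Let $n\ge2$, and let $\V$ satisfy (B1) or (B2). For each profile with $\Lambda<\pi d$, there are a smooth regressor with that profile and a nonzero $\theta\in\V^n$ such that $\phi^\top\theta\equiv0$. Consequently, an estimator that is exact for all $\theta^*\in\V^n$ and all regressors with a given profile exists if and only if \eqref{eq:threshold} holds.
\end{theorem}
\begin{proof}
The vector $\beta$ does not vanish in $(0,T)$. Under (B1) this follows from interpolation, and under (B2) from $\dot\beta=A\beta$. Choose $f\in\V$ with alternating signs at points $s_0<\dots<s_d$ of $(0,T)$. This property persists under small perturbations of $f$. By Lemma~\ref{lem:crofton} applied to $\beta$, we may therefore assume that the zeros of $f$ in $[s_0,s_d]$ are simple. There are at least $d$ of them.

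Choose $h\in\V$ equal to $f'$ at these zeros, by interpolation under (B1), or as $h=f'$ under (B2). For $\varepsilon>0$, the complex function $f-i\varepsilon h$ has no zero on $[s_0,s_d]$. Let $\psi$ be a continuous argument of it. Then $\psi\in\pi/2+\pi\mathbb Z$ exactly at the zeros of $f$, and at these points
\[
\psi'=\frac{f'}{\varepsilon h}=\frac1\varepsilon>0.
\]
So $\psi$ crosses these levels at least $d$ times, always upwards. At $s_0$ and $s_d$ it is within $O(\varepsilon)$ of $\pi\mathbb Z$. For small $\varepsilon$ it follows that
\[
\psi(s_d)-\psi(s_0)\ge\pi d-O(\varepsilon)>\Lambda.
\]
We can therefore choose successive windows $W_j\subset[s_0,s_d]$ across which $\psi$ increases by more than $\alpha_j$. Define $\phi$ on each window by Lemma~\ref{lem:realize} in the Appendix, and set $\phi=0$ elsewhere. This regressor has the required profile and is orthogonal to $\theta=(f,-\varepsilon h,0,\dots,0)$. The parameters $\theta$ and $0$ then give the same data. The last assertion follows from this and Theorem~\ref{thm:suff}.
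\end{proof}

The threshold also gives the cost of not knowing the basis functions.

\begin{corollary}\label{cor:unknown}
Let $n\ge2$, $w=0$, and let $K$ be a known kernel from \eqref{eq:kernels}. Consider parameters $\theta^*=\sum_{i=1}^Mv_iK(\cdot,c_i)$ in which both $v_i\in\R^n$ and $c_i\in\R$ are unknown. The data on $[0,T]$ determine every such function $\theta^*$, for every regressor with a given profile, if and only if $\Lambda\ge\pi(2M-1)$.
\end{corollary}
\begin{proof}
The difference of two such functions lies in $\V^n$ for a space $\V$ spanned by $2M$ functions $K(\cdot,c)$ with distinct $c$. Conversely, every element of such a $\V^n$ is a difference of this kind. Apply Theorems~\ref{thm:suff} and~\ref{thm:nec} with $d=2M-1$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:unknown} asserts uniqueness and does not supply a finite-dimensional estimator. As in~\cite{chitour}, necessity refers to the class of all regressors with a given profile. A particular regressor may identify the parameter with a smaller angle. In Theorem~\ref{thm:nec} the windows are chosen along with the regressor. Theorem~\ref{thm:gain} shows that, for polynomials, the threshold is asymptotically unchanged when equal windows are prescribed.
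\end{remark}

\section{Robustness to measurement noise}\label{sec:noise}

With noise, the error $\tilde\theta$ is only nearly orthogonal to $\phi$, and this says little about its direction where $\tilde\theta$ is small. We deal with this by adding one coordinate to the error.

\begin{lemma}\label{lem:lift}
Let \eqref{eq:exc} hold on $W_j$. Let $\theta$ and $f_0$ be $C^1$ functions on $W_j$, with values in $\R^n$ and $[1,F]$ respectively. Let $\varepsilon>0$ and $\nu\in(0,1)$, and put
\[
\Theta=\big(\theta,\ \sqrt2\,\varepsilon f_0/\nu\big)\in\R^{n+1}.
\]
If $\|\phi^\top\theta\|_{W_j}\le\varepsilon\sqrt{a_j}$ and $\max_{W_j}|\theta|>2F\varepsilon/\nu^2$, then $\ell(\Theta/|\Theta|,W_j)\ge(1-\nu)\alpha_j$.
\end{lemma}
\begin{proof}
Let $|\theta|$ attain its maximum at $t_*$. Let $\mu$ be Lebesgue measure on $W_j$ plus a unit mass at $t_*$. Consider the regressor in $\R^{n+1}$ that equals $(\phi,0)$ for $t\ne t_*$ and $\sqrt{a_j}\,e_{n+1}$ at $t_*$. Its Gramian lies between $a_jI$ and $b_jI$. Since $|\Theta|\ge\sqrt2\varepsilon/\nu$ everywhere and $|\Theta(t_*)|>2F\varepsilon/\nu^2$, its inner product with $\Theta/|\Theta|$ has squared $L^2(\mu)$ norm at most $a_j\nu^2/2+a_j\nu^2/2$. Now apply \eqref{eq:turn}.
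\end{proof}

The first consequence is an error bound in which neither the dimension nor the particular regressor appears.

\begin{proposition}\label{prop:iss}
Suppose that $\V$ contains a function $f_0$ with $1\le f_0\le F$ on $[0,T]$, that \eqref{eq:exc} holds, and that $(1-\nu)\Lambda>\pi d$ for some $\nu\in(0,1)$. Let $R$ be the least constant such that
\[
|f|_\infty\le R\max_{j\notin\mathcal B}\max_{W_j}|f|
\]
for all $f\in\V$ and all $\mathcal B\subset\{1,\dots,k\}$ with $(1-\nu)\sum_{j\in\mathcal B}\alpha_j\le\pi d$. Then $R<\infty$. If $\gamma\|\bar\phi\|^2\le1$, the error of $\mathcal H$ satisfies
\[
|\tilde\theta|_\infty\le\frac{2\sqrt2\,FR}{\nu^2\min_j\sqrt{a_j}}\,\|w\|.
\]
\end{proposition}
\begin{proof}
Each such $\mathcal B$ omits a window, and the maximum over a window is a norm on $\V$. So $R<\infty$. By Theorem~\ref{thm:suff} we may assume $\|w\|>0$. Put $\varepsilon=\sqrt2\|w\|/\min_j\sqrt{a_j}$, and let $\mathcal B$ index the windows on which $\max|\tilde\theta|>2F\varepsilon/\nu^2$. By \eqref{eq:residual}, Lemma~\ref{lem:lift} applies on these windows. The components of $\Theta$ lie in $\V$, so Lemma~\ref{lem:crofton} gives $(1-\nu)\sum_{j\in\mathcal B}\alpha_j\le\pi d$. Apply the definition of $R$ to $v^\top\tilde\theta$ for each unit vector $v$.
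\end{proof}

We now find the optimal gain for polynomials. For the rest of this section, $\V$ consists of the polynomials of degree at most $d$, and
\begin{equation}\label{eq:equal}
n\ge2,\quad k\ge2,\quad T=k\delta,\quad W_j=[(j-1)\delta,j\delta],\quad (a_j,b_j)=(a,b).
\end{equation}
Put $\alpha=2\arctan\sqrt{a/b}$ and
\[
N:=\frac{k\alpha}\pi,\qquad
J(c):=\int_0^c\operatorname{artanh}(s)\,ds=\frac{(1+c)\log(1+c)+(1-c)\log(1-c)}2.
\]
The minimax noise gain is
\[
\mathcal G:=\inf_{\text{estimators}}\ \sup\big\{|\hat\theta(T)-\theta^*(T)|:\ \phi\text{ satisfies \eqref{eq:exc}},\ \theta^*\in\V^n,\ |w|_\infty\le1\big\}.
\]
Since $\|\bar\phi\|^2\le nkb|\beta|_\infty^2$, a single gain $\gamma$ satisfies $\gamma\|\bar\phi\|^2\le1$ for all these regressors.

\begin{theorem}\label{thm:gain}
Assume \eqref{eq:equal}. There are an absolute constant $C$, and a constant $C_\alpha$ depending only on $\alpha$, with the following properties.
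\begin{enumerate}
\item[(i)] If $d\le N-1$, $\phi$ satisfies \eqref{eq:exc}, and $\gamma\|\bar\phi\|^2\le1$, then the error of $\mathcal H$ satisfies
\[
|\tilde\theta|_\infty\le\sqrt{\delta/a}\,\exp\big(NJ(d/N)+C\log k\big)\,|w|_\infty.
\]
\item[(ii)] If $d\le N-1$, then $\mathcal G\ge\sqrt{\delta/a}\,\exp\big(NJ(d/N)-C_\alpha\log^3k\big)$.
\item[(iii)] If $d\ge N+C_\alpha\log^2k$, then $\mathcal G=\infty$. Even for $w=0$, no estimator is exact for all regressors satisfying \eqref{eq:exc}.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the time variable $x=t/\delta-L$, where $L=k/2$. The windows become unit intervals that cover $[-L,L]$, and lengths of curves are unchanged. Note that $N\le k/2$.

\emph{Proof of (i).} All implied constants in this part are absolute. By Theorem~\ref{thm:suff} we may assume $|w|_\infty>0$. Put
\[
\varepsilon=\sqrt{2k\delta/a}\,|w|_\infty,\qquad \nu=\frac1{2N},\qquad N'=(1-\nu)N=N-\tfrac12>d.
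\]
By \eqref{eq:residual}, $\|\phi^\top\tilde\theta\|\le\varepsilon\sqrt a$. Let $\Theta=(\tilde\theta,\sqrt2\varepsilon/\nu)$ and $u=\Theta/|\Theta|$. Let $\mu_0$ be the measure $|u'(x)|dx/\pi$ on $[-L,L]$.

Call a window \emph{large} if $\max|\tilde\theta|>2\varepsilon/\nu^2$ on it, and \emph{small} otherwise. By Lemma~\ref{lem:lift} with $f_0=1$,
\begin{equation}\label{eq:dich}
\mu_0(W_j)\ge N'/k\ \text{ on large windows},\qquad |\Theta|\le4k^2\varepsilon\ \text{ on small windows}.
\end{equation}
Lemma~\ref{lem:crofton} gives $\mu_0([-L,L])\le d<N'$, so at least one window is small. Let $S$ be the union of the closed middle thirds of the small windows.

For a standard Gaussian vector $g\in\R^{n+1}$, define
\[
U(z)=\E\log|g^\top\Theta(z)|-\E\log|g_1|,\qquad z\in\C.
\]
By rotation invariance, $U(x)=\log|\Theta(x)|$ for real $x$. The functions $\log|g^\top\Theta(z)|$ are subharmonic and are bounded above by $\log|g|+\log|\Theta(z)|$. Hence $U$ is subharmonic, and $U(z)-d\log|z|$ is bounded above near infinity. By Fubini's theorem, the measure $\Delta U/2\pi$ is the expected counting measure of the complex zeros of $g^\top\Theta$. Keeping only the zeros in $[-L,L]$ and using Lemma~\ref{lem:crofton}, we get
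\begin{equation}\label{eq:riesz}
\Delta U/2\pi\ge\mu_0.
\end{equation}

Take $\lambda$ and $V$ from Lemma~\ref{lem:pot} in the Appendix, with $(N_0,d_0)=(N',d)$. We rearrange $\lambda$ within each window to obtain a measure $\tilde\lambda$. On a large window, let
\[
\tilde\lambda=\frac{\lambda(W_j)}{\mu_0(W_j)}\,\mu_0.
\]
This is at most $\mu_0$, by \eqref{eq:dich} and $\lambda(W_j)\le N'/k$. On a small window, spread the mass $\lambda(W_j)$ uniformly over the middle third. Put
\[
\tilde V(z)=V(z)+\int\log|z-\xi|\,d(\tilde\lambda-\lambda)(\xi).
\]
This function is continuous, since both measures have bounded densities. We claim that
\begin{equation}\label{eq:compare}
\tilde V\le V+O(\log k)\ \text{ on }[-L,L],\qquad \tilde V\ge V-O(\log k)\ \text{ on }S.
\end{equation}
Indeed, both measures give each window the same mass, which is at most $1/2$. On a window at distance $s\ge1/3$ from $x$, the function $\log|x-\cdot|$ varies by at most $1/s$. Together these windows contribute $O(\log k)$ to $|\tilde V(x)-V(x)|$. At most two windows remain. On them, the integral against $\lambda$ is $O(1)$, and the integral against $\tilde\lambda$ is bounded above by a constant. If $x\in S$, only its own window remains. There $\tilde\lambda$ has density at most $3/2$, so this integral is also bounded below. This proves \eqref{eq:compare}.

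By \eqref{eq:riesz}, $U-\tilde V$ is subharmonic on $\C\setminus S$. It is upper semicontinuous on $\C$, and it is bounded above because $\tilde\lambda$ has mass $d$. Since $S$ contains an interval, the extended maximum principle~\cite[Sec.~3.6]{ransford} allows the point at infinity to be ignored, and gives $U-\tilde V\le\max_S(U-\tilde V)$ on $\C$. Combining this with \eqref{eq:dich}, \eqref{eq:compare} and $0\le V\le N'J(d/N')$ on $[-L,L]$, we find
\[
\log|\tilde\theta(x)|\le U(x)\le N'J(d/N')+\log\varepsilon+O(\log k),\qquad |x|\le L.
\]
Finally, the derivative of $s\mapsto sJ(d/s)$ is $\frac12\log(1-d^2/s^2)$. This is $O(\log k)$ on $[N',N]$, since $N'-d\ge1/2$. So $N'$ may be replaced by $N$, and (i) follows.

\emph{Proof of (ii).} Implied constants may now depend on $\alpha$. We construct a polynomial that is small in the middle of the horizon, and that turns fast enough near the ends to be invisible there. Put
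\[
\rho=\frac\alpha\pi\le\frac12,\qquad Y=1+\frac{\log k}\alpha,\qquad
m=80\lceil Y\rceil\big(1+\lfloor\log_2(k+1)\rfloor\big)=O(\log^2k).
\]
Assume first that $d>m$. Take $\lambda$, $V$ and $\bar x$ from Lemma~\ref{lem:pot}, with $(N_0,d_0)=(N,d-m)$. Define $x_1,\dots,x_{d_0}$ by $\lambda([-L,x_l])=l-1/2$, and let
\begin{equation}\label{eq:poly}
P(x)=\prod_{l=1}^{d_0}(x-x_l+iY)\prod_{\xi\in\{\pm\bar x,\pm L\}}\ \prod_{r=0}^{\lfloor\log_2(k+1)\rfloor}(x-\xi+i2^rY)^{20\lceil Y\rceil}.
\end{equation}
This polynomial has degree $d$ and no real zero. On the real line, write $P=|P|e^{i\psi}$ and $\theta=(\operatorname{Re}P,\operatorname{Im}P,0,\dots,0)\in\V^n$. A factor $x-\xi+ih$ of $P$ contributes $h/((x-\xi)^2+h^2)>0$ to $-\psi'(x)$.

We claim that $-\psi'>\alpha$ on each of the two zones $[-L,-\bar x]$ and $[\bar x,L]$. On such a zone $\lambda$ has density $\rho$. The $x_l$ in the zone are therefore exactly the points in it of an arithmetic progression with step $1/\rho$. By Poisson summation, the whole progression would contribute
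\[
\frac{\alpha\sinh(2\alpha Y)}{\cosh(2\alpha Y)-\cos(2\alpha x+\text{const})}\ge\alpha\tanh(\alpha Y)\ge\alpha-\frac\pi{k^2}.
\]
Let $x$ lie in the zone, at distance $s$ from one of its two endpoints. The points of the progression beyond that endpoint account for at most
\[
\frac Y{s^2+Y^2}+\frac12\int_s^\infty\frac{Y\,d\xi}{\xi^2+Y^2}\le\frac{3Y}{s+Y}.
\]
One of the heights $h=2^rY$ attached to that endpoint in \eqref{eq:poly} lies in $[(s+Y)/2,s+Y]$. The factors with this height contribute
\[
20\lceil Y\rceil\frac h{s^2+h^2}\ge\frac{5Y}{s+Y}.
\]
Each endpoint thus leaves a surplus of at least $2Y/(s+Y)\ge2/(k+1)$. Since $4/(k+1)>\pi/k^2$, the claim follows.

Next we estimate $|P|$ on $[-L,L]$. The counting function of the $x_l$ differs from the distribution function of $\lambda$ by at most $1/2$. Integration by parts gives
\[
\sum_l\log|x-x_l+iY|=\int\log|x-\xi+iY|\,d\lambda(\xi)+O(\log k).
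\]
Removing $iY$ from the integral changes it by at most $\frac\rho2\int_\R\log(1+Y^2/\xi^2)d\xi=\alpha Y$. Each of the other $m$ factors of $P$ varies in modulus by a ratio of at most $k+1$. After multiplying $P$ by a positive constant, we therefore have
\[
\log|P(x)|=V(x)+O(\log^3k),\qquad |x|\le L.
\]
Since $\operatorname{artanh}(d/N)=O(\log k)$, we have $V(L)=NJ(d_0/N)\ge NJ(d/N)-O(m\log k)$. Hence
\begin{equation}\label{eq:end}
\log|P(L)|\ge NJ(d/N)-O(\log^3k).
\end{equation}

We now define the regressor in the original time variable. On each window contained in a zone, $\psi$ varies by more than $\alpha$. There Lemma~\ref{lem:realize} gives a regressor that satisfies \eqref{eq:exc} and $\phi^\top\theta=0$. Every other window meets $[-\bar x,\bar x]$, so $V=O(\log k)$ on it by Lemma~\ref{lem:pot}. On such a window, let $\phi$ equal $\sqrt{3a/\delta}\,e_1$ on the first third and $\sqrt{3a/\delta}\,e_2$ on the second third. On the last third, use multiples of $e_3,\dots,e_n$ in turn (or zero if $n=2$), so that the Gramian is $aI$. Then
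\[
|\phi^\top\theta|_\infty\le Q:=\sqrt{3a/\delta}\,\exp\big(O(\log^3k)\big).
\]
The two pairs $(\theta^*,w)=\pm(\theta,-\phi^\top\theta)/Q$ both produce $y=0$. Hence $\mathcal G\ge|P(L)|/Q$, and \eqref{eq:end} gives (ii).

If $d\le m$, take $\theta=e_1$ and use the last regressor on every window. This gives $\mathcal G\ge\sqrt{\delta/(3a)}$. That suffices, because the convexity of $J$ yields $NJ(d/N)\le d\log2\le m$.

\emph{Proof of (iii).} Use the single zone $[-L,L]$. In \eqref{eq:poly}, let the $x_l$ be all points of a progression with step $1/\rho$ in this zone, and let $\xi\in\{\pm L\}$. The degree of $P$ is at most $N+1+m$. The same estimate gives $-\psi'>\alpha$ on $[-L,L]$. By Lemma~\ref{lem:realize}, some regressor satisfying \eqref{eq:exc} is orthogonal to $\theta$ on all of $[0,T]$. All multiples of $\theta$ then produce $y=0$, and $P(L)\ne0$.
\end{proof}

\begin{remark}
The exponent $NJ(d/N)$ is the one that governs a scalar polynomial bounded at $N$ equispaced points~\cite{rakh96,rakh07}. In this sense, a window is worth $\alpha/\pi$ direct measurements of the entire parameter vector in the worst case. The exponent lies between $d^2/(2N)$ and $(\log2)d^2/N$. Along any sequence with $d\le N-1$, fixed $a,b,\delta$ and $d^2/(N\log^3k)\to\infty$, parts (i) and (ii) give $\log\mathcal G\sim NJ(d/N)$.
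\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Number of Windows}
Let $n\geq2$, let the basis satisfy (B1) with $M\geq2$, and let all windows have the same ratio $b/a$. By Theorem~\ref{thm:nec}, the least number of windows that guarantees exact estimation, wherever they lie, is $\lceil\pi(M-1)/\alpha\rceil$. Some values are listed in Table~\ref{tab:windows}.

\begin{table}[htbp]
\centering
\caption{Least number of windows that guarantees exact estimation}
\label{tab:windows}
\begin{tabular}{|c|c|c|c|c|}
\hline
$b/a$ & $\alpha$ & $M=2$ & $M=4$ & $M=11$\\ \hline
$1$ & $\pi/2$ & $2$ & $6$ & $20$\\
$3$ & $\pi/3$ & $3$ & $9$ & $30$\\
$100$ & $0.1993\ldots$ & $16$ & $48$ & $158$\\ \hline
\end{tabular}
\end{table}

For polynomials on equal windows, Theorem~\ref{thm:gain} quantifies the benefit of waiting longer. Fix $a,b,\delta$ and let $d\to\infty$. When $N/d\to1$ with $N\ge d+1$, the optimal gain is $2^{d+o(d)}$. When $N/d\to2$, it is $(3\sqrt3/4)^{d+o(d)}$, where $3\sqrt3/4\approx1.30$.

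\subsection{Persistently Exciting Regressors}
Suppose that $|\phi|\le\phi_M$ and that the Gramian over every subinterval of $[0,T]$ of length $\delta$ is at least $\eta I$. Then \eqref{eq:exc} holds on consecutive windows with $a=\eta$ and $b=\phi_M^2\delta$. Since $\alpha\ge\frac\pi2\sqrt{a/b}$, Theorem~\ref{thm:suff} shows that a basis with $d\ge1$ is estimated exactly as soon as
\begin{equation}\label{eq:pe}
T\ge\delta\Big\lceil2d\,\phi_M\sqrt{\delta/\eta}\Big\rceil.
\end{equation}

This class of regressors is smaller than that of Definition~\ref{def:exc}, and we do not claim a sharp constant for it. For $n=2$, however, the order in \eqref{eq:pe} cannot be improved. Let $T\ge d\delta$, let $\psi(t)$ be a continuous argument of $(t+iT)^d$, and take $\phi=(-\sin\psi,\cos\psi)$. This regressor has $\phi_M=1$. It is orthogonal to the polynomial formed by the real and imaginary parts of $(t+iT)^d$. On $[0,T]$ we have $d/(2T)\le|\psi'|\le d/T$. With $r=d\delta/(2T)\le1/2$, every Gramian over a subinterval of length $\delta$ is therefore at least
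\[
\frac Td\cdot\frac{r-\sin r}2\,I\ge\eta I,\qquad\eta:=\frac{d^2\delta^3}{104\,T^2}.
\]
So exact estimation can still be impossible at $T=d\delta\sqrt{\delta/(104\eta)}$.

\section{Conclusion}
An excitation angle of $\pi$ per sign change of an analytic basis guarantees exact finite time estimation of a time-varying parameter. For two or more parameters, and for Chebyshev bases or linear exosystems, no smaller angle gives this guarantee over the class of regressors considered. A hybrid estimator with one reset meets the threshold. For polynomials on equal windows it also attains the optimal noise exponent. The optimal exponent for Gaussian and sigmoidal bases is not determined here.

\section{Appendix: Auxiliary results}

\begin{lemma}\label{lem:crofton}
Let $0\ne\Theta\in\V^p$. There is an analytic curve $u$ of unit vectors on $[0,T]$ with $\Theta(t)=\pm|\Theta(t)|u(t)$ for all $t$. Let $g$ be a standard Gaussian vector in $\R^p$. Almost surely, all zeros of $g^\top u$ are simple. Their expected number in an interval $W\subset[0,T]$ is $\ell(u,W)/\pi$. Moreover, $\ell(u,[0,T])\le\pi d$.
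\end{lemma}
\begin{proof}
To obtain $u$, divide $\Theta$ by a scalar polynomial that removes its finitely many zeros in $[0,T]$, and normalize. The formula for the expected number of zeros is Crofton's formula on the sphere~\cite[Sec.~2]{edelman}.

If $u$ is constant, the other claims are clear. Otherwise, the endpoints of $[0,T]$ and the zeros of $u'$ and of $\Theta$ form a finite set. Almost surely $g^\top u$ does not vanish on this set. A multiple zero at any other time $t$ requires $g$ to be orthogonal to the independent vectors $u(t)$ and $u'(t)$. Such $g$ lie in a smooth one-parameter family of subspaces of codimension two, whose union has measure zero. So almost surely each zero of $g^\top u$ is simple and is a sign change of $g^\top\Theta\in\V$. There are at most $d$ of these, and taking expectations gives the last claim.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $n\ge2$ and $0<a\le b$. Let $\psi$ be a smooth function on a compact interval $W$, with $\max\psi-\min\psi>\alpha=2\arctan\sqrt{a/b}$. There is a smooth regressor $\phi$, supported in the interior of $W$ and orthogonal to $(\cos\psi,\sin\psi,0,\dots,0)$, such that $aI\le\int_W\phi\phi^\top\le bI$.
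\end{lemma}
\begin{proof}
After a rotation of the first two coordinates, $\psi$ takes the values $-\omega$, $0$ and $\omega$ at three interior times, for some $\omega\in(\alpha/2,\pi/2)$. Let $v=(-\sin\psi,\cos\psi)$, and let $Q_-,Q_0,Q_+$ be the values of $vv^\top$ at these times. They form a basis of the symmetric $2\times2$ matrices, and
\[
\begin{bmatrix}a&0\\0&b\end{bmatrix}=\frac a{2\sin^2\omega}(Q_-+Q_+)+(b-a\cot^2\omega)Q_0.
\]
All three coefficients are positive. Take smooth bump functions $\zeta_l$, $l\in\{-,0,+\}$, with $\int\zeta_l^2=1$ and with disjoint supports around the three times. If the supports are short, then $\int\zeta_l^2vv^\top$ is close to $Q_l$. The same diagonal matrix is then equal to $\sum_lc_l\int\zeta_l^2vv^\top$ for some $c_l>0$.

Let the first two components of $\phi$ be $\sum_l\sqrt{c_l}\,\zeta_lv$. For each other component, take a bump function with squared integral $a$, whose support is disjoint from all the others. The Gramian of $\phi$ has eigenvalues $a,b,a,\dots,a$.
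\end{proof}

The measure in the last lemma is that of~\cite{rakh96}. We write it as a superposition of arcsine laws, in the manner of~\cite{buyarov}, and check the properties we use.

\begin{lemma}\label{lem:pot}
Let $k\ge2$, $L=k/2$ and $0\le d_0<N_0\le k/2$. Put $c=d_0/N_0$ and $\bar x=L\sqrt{1-c^2}$. There are a measure $\lambda$ of mass $d_0$ on $[-L,L]$ and a function $V(z)=\int\log|z-\xi|\,d\lambda(\xi)+\mathrm{const}$ such that:
\begin{enumerate}
\item[(a)] the density of $\lambda$ is at most $N_0/k$, with equality for $\bar x<|x|<L$;
\item[(b)] $V=0$ on $[-\bar x,\bar x]$, and $0\le V\le V(L)=N_0J(c)$ on $[-L,L]$;
\item[(c)] $|V(x)-V(x')|=O(\log k)$ for $x,x'\in[-L,L]$ with $|x-x'|\le1$, with an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega_R$ be the probability measure with density $1/(\pi\sqrt{R^2-x^2})$ on $[-R,R]$. The function
\[
G_R(z)=\int\log|z-\xi|\,d\omega_R(\xi)-\log(R/2)
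\]
vanishes on $[-R,R]$ and equals $\operatorname{arcosh}(|z|/R)$ on the rest of the real line~\cite{ransford}. With $R(s)=L\sqrt{1-s^2}$, put
\[
\lambda=N_0\int_0^c\omega_{R(s)}\,ds,\qquad V=N_0\int_0^cG_{R(s)}\,ds.
\]
The density of $\lambda$ at $x\in(-L,L)$ is
\[
\frac{N_0}{\pi L}\arcsin\min\left\{1,\frac c{\sqrt{1-x^2/L^2}}\right\},
\]
which gives (a). Property (b) follows from $G_{R(s)}(L)=\operatorname{artanh}(s)$. For (c), the density is at most $1/2$, and $\int_{-L}^L\big|\log|x-\xi|-\log|x'-\xi|\big|\,d\xi=O(\log k)$.
\end{proof}

\end{document}
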